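# Efficient estimation in single-index regression with many response values

Claude

*Autonomous unpublished manuscript*

## Abstract

In conditional single-index regression, the information bound for the index is known to be attainable when the conditional law of the response is regular and fixed. We ask how complicated this law may be as a function of the response. We assume a fixed design with a smoothness and tail condition, a conditional density that is bounded above and below and smooth in the index, and nondegenerate information. Let the response take $K$ values of comparable probability, or let it be continuous with a score of total variation at most of order $K$. Then the minimax rate for the index is $\min(1,n^{-1/2}+K^{1/2}/n)$, and the classical bound is uniformly attainable if and only if $K=o(n)$. For discrete responses with $K=o(n^2)$ we find the sharp bound that replaces it. This bound comes from the information in the pattern of ties among the responses, and a one-step estimator of Good–Turing type attains it.

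## 1 Introduction

In the conditional single-index model, a response $Y$ given covariates $X=(V,U)\in\mathbb R\times\mathbb R^p$ has density

$$f(y\mid T),\qquad T=V+\theta^\top U. \tag{1.1}$$

The function $f$ and the law $G$ of $X$ are unknown, and $\theta$ is to be estimated from $n$ independent copies $(X_i,Y_i)$. Put $s_y(t)=\partial_t\log f(y\mid t)$, $\mu(t)=E(U\mid T=t)$ and $\Omega(t)=\operatorname{Cov}(U\mid T=t)$. The semiparametric information for $\theta$ is

$$I=E\{s_Y(T)^2\,\Omega(T)\}. \tag{1.2}$$

Klein and Spady (1993) reach the variance $(nI)^{-1}$ for a binary response. Delecroix, Härdle and Hristache (2003) do so for a continuous response, on trimmed data, by maximizing a kernel pseudo-likelihood. Ma and Zhu (2013) treat several indices. Xu, Jia, Chen and Chen (2026) compute the loss caused by fixed bandwidths for a related estimator under independent errors. These efficiency results concern a fixed conditional law.

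The assumptions of Delecroix, Härdle and Hristache treat the two arguments of $f$ very differently. They ask for a Lipschitz third derivative in the index, but only for uniform continuity in the response. This suggests that complexity in the response costs nothing. We determine how far that is true, and what the efficiency bound becomes when it fails.

Let $Y$ take values in $\{1,\dots,K\}$ with probabilities $\pi_y$, where $K$ and $f$ may depend on $n$. Observations with the same response form a *group*. An observation is *tied* if its group has another member. The expected number of tied observations is

$$N=\sum_y w_y,\qquad w_y=n\pi_y\{1-(1-\pi_y)^{n-1}\}\asymp n\pi_y\min(1,n\pi_y).$$

If $j_1,\dots,j_k$ are the other members of the group of $i$, with $k\ge0$, define

$$\psi_i=\partial_t\log\Big\{\sum_y(1-\pi_y)^{n-1-k}f(y\mid t)\prod_{l=1}^k f(y\mid T_{j_l})\Big\}\Big|_{t=T_i},\qquad J_n=nE\{\psi_1^2\,\Omega(T_1)\}. \tag{1.3}$$

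By Bayes' formula, $\psi_i$ is the conditional mean of $s_{Y_i}(T_i)$ given the membership of the group of $i$ and its index values. Hence $J_n\le nI$.

We show that $J_n^{-1}$ is the sharp efficiency bound. No estimator improves on it in the local minimax sense, even if only the labelling of the response values is unknown along a least favourable model (Theorem 4.1). An estimator that knows neither $f$ nor $G$ attains it (Theorem 3.1). The assumptions are listed in Section 2:

- $U$ is bounded, and the conditional log-density of $V$ has two bounded derivatives.
- The functions $\log\{f(y\mid t)/\pi_y\}$ are uniformly bounded, with two bounded derivatives.
- $N\to\infty$, and the response values that produce the ties are informative.

Under the same design condition, for balanced or continuous responses with nondegenerate information, Section 5 gives the minimax rate and the threshold $K=o(n)$. These results concern uniformity in $f$ and do not contradict the theorems for a fixed law.

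The closest earlier work is on incidental parameters. The laws of $X$ given $Y=y$ form $K$ strata with a common $\theta$, as in Neyman and Scott (1948). The passage to a mixture model goes back to Kiefer and Wolfowitz (1956). Bickel and Klaassen (1986), Pfanzagl (1993) and Strasser (1996) studied when the mixture bound applies to fixed incidental parameters, for independent strata and at the root-$n$ rate. Here the strata have random and possibly very unequal sizes, their nuisance functions are linked by $\sum_yf(y\mid t)=1$, and almost all observations may be untied, so that the rate changes. To our knowledge, neither the bound (1.3) nor the thresholds in $K$ were known for (1.1).

Several of our tools have precedents. Hsing and Carroll (1992) estimate an index from two observations per slice, for a fixed law. Cai, Chakraborty and Kpotufe (2026) give rates for the related problem of a subspace shared by many tasks. The importance of coincidences at $n\asymp K^{1/2}$ is familiar from uniformity testing (Paninski (2008)). Our score estimate adapts the idea of Good (1953) and Robbins (1956). Its comparison with an oracle that knows everything except the labels is in the spirit of Hannan and Robbins (1955), Greenshtein and Ritov (2009) and Orlitsky and Suresh (2015).

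We now define the estimator. It uses the constant $L$ and the preliminary estimator $\tilde\theta_n$ of Section 2. It is designed to establish attainability, and we make no claim about its behaviour in small samples. Let $\hat N$ be the number of tied observations, and put

$$D=\lceil\{\log(\hat N+3)\}^{1/4}\rceil,\qquad b=D^{-3},\qquad m=\lceil n^{1/4}\rceil .$$

Arrange each group in a cycle by increasing $i$. The *companions* of $i$ are the next $D$ members of its group, or all the other members if there are fewer than $D$.

For a candidate $\vartheta$, let $T_i(\vartheta)=V_i+\vartheta^\top U_i$ and call $c_i=\lfloor T_i(\vartheta)/b\rfloor$ the *cell* of $i$. Let $z_i$ be the list of the cells of its companions, and call $\tau_i=(c_i,z_i)$ its *type*. A type is *admissible* if all its cells lie in $[-D^6,D^6]$ and, when $n>D\hat N$, its list is nonempty. We treat $z_i$ as a new response and set, with $0/0=0$,

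$$\hat f(z\mid c)=\frac{\#\{i:\tau_i=(c,z)\}}{\#\{i:c_i=c\}},\qquad \hat\psi_i=\frac1b\Big\{\frac{\hat f(z_i\mid c_i+1)}{\hat f(z_i\mid c_i)}-1\Big\}. \tag{1.4}$$

We truncate $\hat\psi_i$ to $[-L,L]$, and replace it by $0$ if $\tau_i$ is not admissible.

Sort the sample by $T_i(\vartheta)$ and cut it into consecutive *runs* of between $m$ and $2m-1$ observations. Let $\bar U_i$ be the mean of $U$ over the run containing $i$. The estimator is

$$\hat\theta_n=\vartheta+\hat J^{-1}\hat S,\qquad \hat S=\sum_i\hat\psi_i(U_i-\bar U_i),\qquad \hat J=\sum_i\hat\psi_i^2(U_i-\bar U_i)(U_i-\bar U_i)^\top. \tag{1.5}$$

Here $\vartheta$ is $\tilde\theta_n$ rounded to the lattice $2^{-j}\mathbb Z^p$, with $j=\lceil\log_4(\hat N+1)\rceil$. If $\hat J$ is singular we take $\hat\theta_n=\vartheta$.

## 2 Consistency of the preliminary estimator

The law $G$ and a constant $L\ge1$ are fixed, while $\theta$, $K$ and $f$ may vary with $n$. Our limit theorems are therefore uniform over the laws that satisfy the following assumptions.

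**(A1)** $|U|\le L$, the support of $U$ has an interior point, and $E|V|<\infty$. Given $U=u$, the variable $V$ has a positive density $g(v\mid u)$ on $\mathbb R$, with $|\partial_v^j\log g(v\mid u)|\le L$ for $j=1,2$.

**(A2)** $\theta$ lies in a known compact set $\Theta\subset\mathbb R^p$ with nonempty interior.

**(A3)** The functions $r_y(t)=f(y\mid t)/\pi_y$ satisfy $|\partial_t^j\log r_y(t)|\le L$ for $j=0,1,2$ and all $y$ and $t$.

**(A4)** $N\to\infty$ and $\sum_y w_y\,E\{s_y(T)^2\}\ge N/L$.

Assumption (A1) takes the place of trimming. It allows logistic laws and Student laws with finite mean for $V$, but not Gaussian or compactly supported ones. If all $\pi_y$ are of order $1/K$, then $N\asymp\min(n,n^2/K)$. In that case (A4) follows, with a suitable $L$, from $K=o(n^2)$ and a positive lower bound on $I$.

Below, $c$ and $C$ denote positive constants that may change from line to line, except where $c$ is a cell. Write $h_\vartheta$, $H_\vartheta$, $\mu_\vartheta$ and $\Omega_\vartheta$ for the density and distribution function of $T(\vartheta)$ and for the conditional mean and covariance of $U$ given $T(\vartheta)$. We drop the subscript at $\vartheta=\theta$.

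The law of $U$ given $T(\vartheta)=t$ is $g(t-\vartheta^\top u\mid u)P_U(du)/h_\vartheta(t)$. By (A1), therefore, $h_\vartheta$ is bounded and $\log h_\vartheta(t)$ has bounded first and second derivatives in $(\vartheta,t)$. Also $\mu_\vartheta(t)$ and $\Omega_\vartheta(t)$ are bounded and Lipschitz in $(\vartheta,t)$, and $\Omega_\vartheta(t)$ is positive definite.

In each group, pair the first member with the second, the third with the fourth, and so on. Let $\hat Q$ be the empirical law of the resulting $M$ pairs $(X_i,X_j)$, and let $\hat G$ be the empirical law of all the $X_i$. Let $\mathcal K$ be the convex hull of the kernels $r(t)r(t')$, where $r$ obeys the bounds in (A3). For $\Gamma\in\mathcal K$ define the measure

$$Q(\vartheta,\Gamma,G)(dx,dx')=\Gamma(v+\vartheta^\top u,\;v'+\vartheta^\top u')\,G(dx)\,G(dx').$$

Let $\mathcal S_k$ consist of the intersections of $\{|v|\le k\}$ with at most three half-spaces, and put

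$$\|\nu\|=\sup_{k\ge1}\ k^{-1}\sup_{A,B\in\mathcal S_k}|\nu(A\times B)|.$$

We take $(\tilde\theta_n,\tilde\Gamma)$ to minimize $\|\hat Q-Q(\vartheta,\Gamma,\hat G)\|$ over $\Theta\times\mathcal K$ to within $1/n$. A choice from a countable dense subset makes it measurable. If $M=0$, then $\tilde\theta_n$ is any point of $\Theta$.

The following lemma is proved in the appendix.

**Lemma 2.1** *Assume (A1) and (A2). For each $c_0>0$ there is $c>0$ with the following property. If $\theta\in\Theta$ and $\Gamma\in\mathcal K$ satisfy*

$$\int\partial_1\partial_2\Gamma(t,t)\,h_\theta(t)\,dt\ge c_0, \tag{2.1}$$

*then $\|Q(\vartheta,\Gamma',G)-Q(\theta,\Gamma,G)\|\ge c|\vartheta-\theta|$ for all $(\vartheta,\Gamma')\in\Theta\times\mathcal K$.*

**Theorem 2.1** *Under (A1)–(A4), $\hat N/N\to1$ in probability and $\tilde\theta_n-\theta=O_P(N^{-1/2})$.*

*Proof of Theorem 2.1.* The Efron–Stein inequality (Steele (1986)) states that $\operatorname{Var}F\le\frac12\sum_jE(F-F^{(j)})^2$, where $F^{(j)}$ is $F$ with observation $j$ replaced by an independent copy. For bounded $e$, the sum $\sum_{i\text{ tied}}e(Y_i)$ changes by $O(1)$ under this replacement. It does not change unless $j$ is tied before or after. Its variance is therefore $O(N)$.

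Taking $e=1$ gives $\hat N/N\to1$. A group of size $n_y\ge2$ supplies between $n_y/3$ and $n_y/2$ pairs. Taking $e(y)=E\{s_y(T)^2\}$ and using (A4), we see that with probability tending to one $M\asymp N$ and

$$\Gamma_n(t,t')=M^{-1}\sum_y\lfloor n_y/2\rfloor\,r_y(t)\,r_y(t')$$

satisfies (2.1) with a fixed $c_0$.

Given the responses, the $X_i$ are independent with laws $r_{Y_i}(v+\theta^\top u)G(dx)$. So $\hat Q$ has conditional mean $Q(\theta,\Gamma_n,G)$. For $M$ independent variables, not necessarily identically distributed, the expected maximal deviation of the empirical measure from its mean over a fixed Vapnik–Chervonenkis class is $O(M^{-1/2})$. This follows from symmetrization and the uniform entropy bound (van der Vaart and Wellner (1996), Sections 2.3, 2.6 and 2.14). Thus

$$\|\hat Q-Q(\theta,\Gamma_n,G)\|=O_P(N^{-1/2}).$$

On $\{|v|\le k,\ |u|\le L\}$, each $r(v+\vartheta^\top u)$ is a bounded constant plus an integral of half-space indicators against a signed measure of mass $O(k)$. The same maximal inequality therefore gives

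$$\sup_{\vartheta,\Gamma}\|Q(\vartheta,\Gamma,\hat G)-Q(\vartheta,\Gamma,G)\|=O_P(n^{-1/2}).$$

Since $N\le n$, the triangle inequality yields $\|Q(\tilde\theta_n,\tilde\Gamma,G)-Q(\theta,\Gamma_n,G)\|=O_P(N^{-1/2})$. Lemma 2.1 completes the proof. ∎

## 3 Asymptotic distribution of the one-step estimator

By Theorem 2.1, with probability arbitrarily close to one, the integer $D$, the rule for empty lists and the starting point $\vartheta$ together take one of a bounded number of nonrandom values. This is Le Cam's discretization device, and it lets us freeze them when proving an expansion of $\hat\theta_n$.

From now on, $D\asymp(\log N)^{1/4}$ and $\delta=\vartheta-\theta=O(N^{-1/2})$ are nonrandom, and one of the following holds.

- (a) $n\le2DN$, and empty lists are allowed.
- (b) $n\ge DN/2$, and empty lists are not allowed.

Let $\mathcal A$ be the set of all observations in case (a) and the set of tied observations in case (b). Then $E|\mathcal A|\le2DN$. The number of admissible types is at most $(D+1)(2D^6+1)^{D+1}=N^{o(1)}$. The symbols $T_i,c_i,z_i,\tau_i$ now refer to $\theta$, and their primed versions refer to $\vartheta$. The runs and the $\hat\psi_i$ are always computed at $\vartheta$.

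Let $d_i$ be a bounded function of observation $i$ and its companions that vanishes for $i\notin\mathcal A$. Replacing observation $j$ alters at most $2D+1$ of the $d_i$. It alters none unless $j\in\mathcal A$ before or after the replacement. The Efron–Stein inequality gives

$$\operatorname{Var}\sum_id_i\le CD^2E|\mathcal A|\le N^{1+o(1)}. \tag{3.1}$$

Let $\Pi$ be the partition of $\{1,\dots,n\}$ into groups, and let $\mathbf X=(X_1,\dots,X_n)$. Put

$$\rho_i=s_{Y_i}(T_i),\qquad \bar\rho_i=E(\rho_i\mid\mathbf X,\Pi),\qquad \bar J_n=nE\{\bar\rho_1^2\,\Omega(T_1)\}.$$

Note that $\bar\rho_i$ depends on $\mathbf X$ only through the $T_j$. Define $\varphi(\tau)=E(\rho_1\mid\tau_1=\tau)$ for admissible $\tau$ and $\varphi(\tau)=0$ otherwise. Write $\varphi_i=\varphi(\tau_i)$ and $\varphi_i'=\varphi(\tau_i')$. By cyclic symmetry, the laws of these variables do not depend on $i$.

The first lemma says that, for predicting $\rho_i$, the rest of the tie pattern adds almost nothing to the type of $i$. The second says that (1.4) learns this prediction. Both are proved in the appendix.

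**Lemma 3.1** *Under (A1)–(A3), $nE\bar\rho_1^2\le3L^2N$, and $J_n/n-I\to0$ if $K=o(n)$. Under (A1)–(A4),*

$$nE(\bar\rho_1-\varphi_1)^2+nE(\psi_1-\varphi_1)^2=o(N),\qquad \bar J_n=J_n+o(N),$$

*and all eigenvalues of $J_n$ are of exact order $N$.*

**Lemma 3.2** *Under (A1)–(A4),*

$$E\,\#\{i\in\mathcal A:\tau_i'\ne\tau_i\}\le N^{1/2+o(1)},\qquad \sum_i|\hat\psi_i-\varphi_i|=o_P(N).$$

**Theorem 3.1** *Under (A1)–(A4),*

$$\hat\theta_n-\theta=J_n^{-1}\sum_i\psi_i\{U_i-\mu(T_i)\}+o_P(N^{-1/2}), \tag{3.2}$$

*and $J_n^{1/2}(\hat\theta_n-\theta)$ converges in law to $\mathcal N(0,\mathrm{Id})$.*

*Proof of Theorem 3.1.* Put $\Omega_i=\Omega(T_i)$, $\mu_i'=\mu_\vartheta(T_i')$, $\xi_i=U_i-\mu(T_i)$ and $\xi_i'=U_i-E(U_i\mid T_i',Y_i)$. Given all $(T_j',Y_j)$, the $\xi_i'$ are independent, centred and bounded. The same is true of the $\xi_i$ given all $(T_j,Y_j)$.

Conditioning on $Y=y$ tilts the law of $U$ given $T'=t$ by the factor

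$$f(y\mid t-\delta^\top u)/f(y\mid t)=1-s_y(t)\delta^\top u+O(|\delta|^2).$$

Hence, uniformly in $i$,

$$U_i=\mu_i'-\rho_i\Omega_i\delta+\xi_i'+O(|\delta|^2),\qquad \xi_i'=\xi_i+O(|\delta|). \tag{3.3}$$

Let $\mathsf P$ denote averaging over runs, which is an orthogonal projection of $\mathbb R^n$. Put $W=\hat\psi-\mathsf P\hat\psi$. Then $\hat S=\sum_iW_iU_i$ and $\sum_i|W_i|\le2\sum_i|\hat\psi_i|=O_P(DN)$.

(i) *Run averages.* Given $\mathbf X$, the $\rho_i$ are independent, centred and bounded. By Hoeffding's inequality, the largest entry of each of $\mathsf P\rho$, $\mathsf P(\rho\Omega)$ and $\mathsf P\xi'$ has expected size $O(n^{-1/9})$. By Jensen's inequality the same holds for $\mathsf P\bar\rho$. Since $Dn^{-1/9}\to0$, each of these four arrays $a$ satisfies $\sum_i|\hat\psi_i||a_i|=o_P(N)$.

(ii) *Bias from the design.* Let $\ell_i$ be the length of the interval spanned by the values $T_j'$ in the run of $i$. Then $|\mu_i'-(\mathsf P\mu')_i|\le C\min(1,\ell_i)$. The sum of $\min(1,\ell_i)$ over those $i$ with $|T_i'|\le D^3+1$ is $O(mD^3)$, and $\hat\psi_i=0$ for all other $i$. By (A3),

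$$P(i\text{ tied}\mid\mathbf X)\le C\sum_y\pi_y\min(1,n\pi_y)\le CN/n,$$

so $P(i\in\mathcal A\mid\mathbf X)\le CDN/n$ in both cases (a) and (b). Therefore

$$E\sum_i|\hat\psi_i|\,|\mu_i'-(\mathsf P\mu')_i|\le CD^4mN/n=o(N^{1/2}). \tag{3.4}$$

Together with (3.3), this gives

$$\hat S=\sum_iW_i\xi_i'-\Big(\sum_iW_i\rho_i\Omega_i\Big)\delta+o_P(N^{1/2}). \tag{3.5}$$

(iii) *The two matrices.* By (i), Lemma 3.2, (3.1) and Lemma 3.1,

$$\sum_iW_i\rho_i\Omega_i=\sum_i\varphi_i\rho_i\Omega_i+o_P(N)=nE(\varphi_1\bar\rho_1\Omega_1)+o_P(N)=J_n+o_P(N).$$

By (3.3),

$$U_i-\bar U_i=\xi_i+(\mu'-\mathsf P\mu')_i-(\mathsf P\xi')_i+O(|\delta|).$$

The same results and (3.4) then give

$$\hat J=\sum_i\varphi_i^2\xi_i\xi_i^\top+o_P(N)=nE(\varphi_1^2\Omega_1)+o_P(N)=J_n+o_P(N).$$

(iv) *The stochastic term.* The two lemmas give $\|\hat\psi-\bar\rho\|_2^2=o_P(N)$. We also have

$$\|\mathsf P\hat\psi\|_2^2=\langle\hat\psi,\mathsf P\bar\rho\rangle+\langle\mathsf P\hat\psi,\hat\psi-\bar\rho\rangle .$$

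By (i), it follows that $\|\mathsf P\hat\psi\|_2^2=o_P(N)$. Lemma 3.2 then gives $\|W-\varphi'\|_2^2=o_P(N)$. Both $W$ and $\varphi'$ are functions of the $(T_j',Y_j)$, so the conditional Chebyshev inequality shows that $\sum_i(W_i-\varphi_i')\xi_i'=o_P(N^{1/2})$.

Next let $d_i=\varphi_i'\xi_i'-\varphi_i\xi_i$. Given the responses, each $d_i$ is centred and is independent of all but at most $2D$ of the others. By Lemma 3.2 and (3.3),

$$E\Big|\sum_id_i\Big|^2\le(2D+1)\sum_iE|d_i|^2\le N^{1/2+o(1)}.$$

Finally, $E|\sum_i(\varphi_i-\psi_i)\xi_i|^2=o(N)$ by Lemma 3.1. Hence

$$\sum_iW_i\xi_i'=\sum_i\psi_i\xi_i+o_P(N^{1/2}).$$

Substituting (iii) and (iv) into (3.5) and (1.5) proves (3.2). Its leading term does not involve the frozen quantities, so (3.2) also holds for the estimator as originally defined.

Given all $(T_j,Y_j)$, the terms $\psi_i\xi_i$ are independent, centred and bounded. Their total covariance is

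$$\sum_i\psi_i^2\Omega_i=\sum_i\varphi_i^2\Omega_i+o_P(N)=J_n+o_P(N).$$

Lindeberg's theorem gives the normal limit. ∎

## 4 Efficiency of the one-step estimator

Fix $\theta$ in the interior of $\Theta$. We use a submodel with the same score at $\theta$ as the least favourable model of Delecroix, Härdle and Hristache (2003). We must follow it over distances $N^{-1/2}$, which can be much larger than $n^{-1/2}$. We therefore choose it so that the joint law of the response and a transformed index stays exactly constant.

Let $\kappa_\vartheta=H^{-1}\circ H_\vartheta$ and $S(\vartheta)=\kappa_\vartheta(T(\vartheta))$. For a permutation $\sigma$ of $\{1,\dots,K\}$, let $P_{\vartheta,\sigma}$ be the law under which $X\sim G$ and

$$P\{Y=\sigma(y)\mid X\}=f(y\mid S(\vartheta)). \tag{4.1}$$

This is a single-index model with parameter $\vartheta$, and $S(\vartheta)$ has density $h$ for every $\vartheta$. We have $|\kappa_\vartheta(t)-t|\le L|\vartheta-\theta|$ and $\kappa_\vartheta'=h_\vartheta/(h\circ\kappa_\vartheta)$. Hence

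$$\kappa_\vartheta'=1+O(|\vartheta-\theta|),\qquad \kappa_\vartheta''=O(|\vartheta-\theta|),$$

uniformly in $t$. So if $f$ satisfies (A3) and (A4) and $\vartheta$ is near $\theta$, then $P_{\vartheta,\sigma}$ satisfies them with constant $2L$ and the same $N$.

**Theorem 4.1** *Assume (A1)–(A4), with $\theta$ fixed in the interior of $\Theta$, and let $a\ne0$. Every sequence of estimators $\theta_n^*$, even one constructed with knowledge of $G$ and $f$, satisfies*

$$\lim_{R\to\infty}\liminf_{n\to\infty}\ \sup_{\sigma,\ |\vartheta-\theta|\le RN^{-1/2}}E_{\vartheta,\sigma}\min\Big[R,\frac{\{a^\top(\theta_n^*-\vartheta)\}^2}{a^\top J_n^{-1}a}\Big]\ge1.$$

*Equality holds for $\hat\theta_n$ constructed with the constant $2L$.*

*Proof of Theorem 4.1.* Draw $\sigma$ uniformly. Given $(\mathbf X,\Pi)$, the response values of the groups then form a uniformly chosen injection into $\{1,\dots,K\}$, whatever $\vartheta$ is. So $\theta_n^*$ is a randomized function of $(\mathbf X,\Pi)$.

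The likelihood of $(\mathbf X,\Pi)$ is the sum of $\prod_if(y_i\mid S_i(\vartheta))$ over the vectors $(y_i)$ with tie pattern $\Pi$. Since $\partial_\vartheta H_\vartheta=-h_\vartheta\mu_\vartheta$, we have

$$\partial_\vartheta S(\vartheta)=\kappa_\vartheta'(T(\vartheta))\{U-\mu_\vartheta(T(\vartheta))\}.$$

The score is $\sum_i\bar\rho_i\,\partial_\vartheta S_i(\vartheta)$, with $\bar\rho_i$ evaluated at the $S_j(\vartheta)$ and $\Pi$. Given these variables, the $\partial_\vartheta S_i(\vartheta)$ are independent and centred. Moreover, the joint law of the $S_j(\vartheta)$ and $\Pi$ does not depend on $\vartheta$. By the first bound of Lemma 3.1, the Fisher information of $(\mathbf X,\Pi)$ is therefore

$$nE_\vartheta\big\{\bar\rho_1^2\,(\kappa_\vartheta'^{\,2}\,\Omega_\vartheta)(T_1(\vartheta))\big\}=\bar J_n+O(N|\vartheta-\theta|). \tag{4.2}$$

This step does not use (A4).

We apply the van Trees inequality (Gill and Levit (1995)) with the squared cosine prior. It says that if a smooth family indexed by $w\in[-A,A]$ has Fisher information at most $\mathcal I$, then every estimator has maximal mean squared error at least $(\mathcal I+\pi^2/A^2)^{-1}$. Truncating the estimator to $[-A,A]$ gives

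$$\sup_{|w|\le A}E_w\min\{4A^2,(w^*-w)^2\}\ge(\mathcal I+\pi^2/A^2)^{-1}. \tag{4.3}$$

Take $\vartheta=\theta+we$ with $e=J_n^{-1}a/(a^\top J_n^{-1}a)^{1/2}$, and let

$$w^*=a^\top(\theta_n^*-\theta)/(a^\top J_n^{-1}a)^{1/2},\qquad A=R^{1/2}/2 .$$

By Lemma 3.1 and (4.2), $|e|=O(N^{-1/2})$ and $\mathcal I=1+o(1)$. The lower bound follows from (4.3).

As in (4.2), the matrix (1.3) computed under $P_{\vartheta,\sigma}$ is $J_n+O(N|\vartheta-\theta|)$. Theorem 3.1 applies to every sequence $(\vartheta_n,\sigma_n)$ in the supremum, which gives equality for $\hat\theta_n$. ∎

## 5 Range of validity of the classical bound

Suppose first that $\pi_y=1/K$ for all $y$. Then $\psi_1=0$ when observation 1 is untied, because $\sum_yf(y\mid t)=1$. Also, the event that it is tied is independent of $(T_1,Y_1)$. Jensen's inequality gives

$$J_n\le\{1-(1-1/K)^{n-1}\}\,nI. \tag{5.1}$$

Thus, if $n/K\to\lambda\in(0,\infty)$, at most the fraction $1-e^{-\lambda}$ of the classical information can be used.

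Fix $G$ and $\Theta$ satisfying (A1) and (A2), and fix $c_1>0$. For $K\ge2$ we consider two classes of models (1.1), both with $\theta\in\Theta$ and $I\ge c_1\mathrm{Id}$.

- In $\mathcal D_K$, the response lies in $\{1,\dots,K\}$ and $|\partial_t^j\log\{Kf(y\mid t)\}|\le L$ for $j=0,1,2$.
- In $\mathcal C_K$, the response lies in $[0,1]$ and has a jointly continuous Lebesgue density with $|\partial_t^j\log f(y\mid t)|\le L$ for $j=0,1,2$. For each $t$, the function $y\mapsto s_y(t)$ has total variation at most $2LK$.

**Theorem 5.1** *Let $c_1$ be sufficiently small, depending on $G$, $\Theta$ and $L$. Let $K=K_n\ge2$, let $\mathcal P_n$ be either $\mathcal D_K$ or $\mathcal C_K$, and put $\gamma_n=\min(1,n^{-1/2}+K^{1/2}/n)$.*

*(i) Some estimator has error $O_P(\gamma_n)$ uniformly over $\mathcal P_n$. Conversely, for some $c>0$,*

$$\liminf_{n\to\infty}\ \inf_{\theta_n^*}\ \sup_{\mathcal P_n}P(|\theta_n^*-\theta|\ge c\gamma_n)\ge c .$$

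*(ii) There is an estimator for which $(nI)^{1/2}(\theta_n^*-\theta)$ converges in law to $\mathcal N(0,\mathrm{Id})$ along every sequence of laws from $\mathcal P_n$ if and only if $K=o(n)$.*

*The estimators do not require knowledge of $G$. The negative statements hold even when $G$ is known.*

*Proof of Theorem 5.1.* We begin with the upper bounds. In $\mathcal D_K$ we have $N\asymp\min(n,n^2/K)$. Along any subsequence with $N\to\infty$, (A3) and (A4) hold with a constant depending only on $L$ and $c_1$, and Theorem 2.1 gives the rate. Along a subsequence with $N$ bounded, $\gamma_n$ is bounded below and compactness of $\Theta$ suffices. If $K=o(n)$, Theorem 3.1 and Lemma 3.1 give the limit in (ii).

For $\mathcal C_K$, cut $[0,1]$ into $K'$ equal intervals and retain only the interval containing $Y$. The new response obeys the derivative bounds of $\mathcal D_{K'}$ with $L+L^2$ in place of $L$. Its score is the conditional mean of $s_Y(T)$ given $T$ and the interval. For each $t$, the squared oscillations of $y\mapsto s_y(t)$ over the intervals sum to at most $4L^2K$. So the information lost is $O(K/K')$. Take $K'=\lceil CK\rceil$ with $C$ large for (i), and $K'=\lceil(nK)^{1/2}\rceil$ for (ii).

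For the lower bounds, fix an interior point $\theta$ and a small $\eta>0$. Choose $\epsilon_y\in\{-1,0,1\}$ with sum zero and at most one zero entry, and put

$$f(y\mid t)=\frac{1+\epsilon_y\alpha(t)}K,\qquad \alpha(t)=\eta\{H(t)-\tfrac12\}. \tag{5.2}$$

Then $\pi_y=1/K$, and $I$ is bounded below uniformly in $K$. If $c_1$ and $\eta'>0$ are small, all laws (4.1) with $|\vartheta-\theta|\le\eta'$ belong to $\mathcal D_K$.

By (4.2) and Lemma 3.1, the information in $(\mathbf X,\Pi)$ is at most $CN\le C\gamma_n^{-2}$. Apply (4.3) in a coordinate direction with $A=\eta'\gamma_n$. The loss is at most $4A^2$, and its maximal expectation is at least $cA^2$. This proves the lower bound in (i).

Now suppose that $K\ge\varepsilon n$ along a subsequence. If $N$ is bounded along a further subsequence, (i) excludes the limit in (ii). Otherwise Theorem 4.1 applies. By (5.1), the limit in (ii) would make its left side at most $1-e^{-1/\varepsilon}<1$, a contradiction.

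To transfer the example to $\mathcal C_K$, take a smooth unimodal function $B:[0,1]\to[0,1]$ that vanishes near the endpoints and equals one outside a set of measure $n^{-2}$. On the $k$th interval of length $1/K$, use the density

$$1+\epsilon_k\,\alpha(\kappa_\vartheta(t))\,B(Ky-k+1),$$

with the $\epsilon_k$ in any order. These laws belong to $\mathcal C_K$. Replacing $B$ by $1$ changes $I$ by $O(n^{-2})$ and changes the law of the sample by $O(1/n)$ in total variation. With $B=1$ the experiment is equivalent to the discrete one. Since our normalized losses are bounded, both lower bounds carry over. ∎

**Remark 1.** More smoothness in the index does not help. If the derivatives of $\log g$ of every positive order are bounded, as for a logistic law, then all $t$-derivatives of the log-densities in these examples are bounded uniformly in $K$.

**Remark 2.** The loss can be far greater than (5.1) indicates. In (5.2), let $K$ be even and $\eta\le1$, and suppose that observation 1 is tied with $k$ others. Then

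$$\psi_1=\frac{\beta\,\alpha'(T_1)}{1+\beta\,\alpha(T_1)},\qquad \beta=\tanh\sum_{l=1}^k\operatorname{artanh}\alpha(T_{j_l}).$$

Since $|\beta|\le k\eta$, we get $J_n\le4\eta^2(\lambda+\lambda^2)\,nI$ with $\lambda=n/K$. So for any fixed number of observations per response value, the usable fraction of $I$ can be arbitrarily small.

## 6 Appendix

**Proof of Lemma 2.1**

On $\mathcal K$, the functions $\Gamma$, $\partial_1\Gamma$ and $\partial_1\partial_2\Gamma$ are uniformly bounded and uniformly Lipschitz. So every sequence $(\theta_j,\Gamma_j)$ satisfying (2.1) has a subsequence along which $\theta_j\to\theta_*$ and $\Gamma_j\to\Gamma_*$ locally uniformly, together with these two derivatives. By dominated convergence the limit satisfies (2.1), so $\partial_1\Gamma_*\not\equiv0$. Hence there are bounded intervals $A_1,A_2$ such that, for large $j$,

$$\partial_1\Gamma_j\text{ has constant sign and is bounded away from zero on }A_1\times A_2. \tag{6.1}$$

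Suppose the lemma is false. Then there are also $\vartheta_j\ne\theta_j$ and $\Gamma_j'$ with

$$\|Q(\vartheta_j,\Gamma_j',G)-Q(\theta_j,\Gamma_j,G)\|=o(|\vartheta_j-\theta_j|).$$

We may assume that $\vartheta_j\to\vartheta_*$ and that $\Gamma_j'\to\Gamma_*'$ locally uniformly.

First let $\vartheta_*\ne\theta_*$. The two limiting measures agree on products of half-spaces, so they are equal by the Cramér–Wold argument. Their continuous densities therefore agree on the support of $G\otimes G$. Choose $x$ and $x'$ with $\theta_*$-indices inside $A_1$ and $A_2$, and with $u$ interior to the support of $U$. Move $x$ along a line on which the $\vartheta_*$-index is constant and the $\theta_*$-index is not. This shows that $\partial_1\Gamma_*$ vanishes at a point of $A_1\times A_2$, contrary to (6.1).

Now let $\vartheta_*=\theta_*$. Write $\vartheta_j-\theta_j=\delta_je_j$ with $\delta_j>0$ and $|e_j|=1$. With $t=v+\vartheta_j^\top u$, consider the test function

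$$\chi(x,x')=e_j^\top\{u-\mu_{\vartheta_j}(t)\}\,1\{t\in A_1\}\,1\{v'+\theta_j^\top u'\in A_2\}.$$

On the support of $G\otimes G$, it is an integral of indicators of sets $A\times B$ against a signed measure of bounded mass, with $A,B\in\mathcal S_k$ and $k$ fixed. So its integrals against the two measures differ by $o(\delta_j)$.

Its integral against $Q(\vartheta_j,\Gamma_j',G)$ is zero. For the other measure, expand $\Gamma_j(t-\delta_je_j^\top u,t')$ to first order. The integral equals

$$-\delta_j\int_{A_1\times A_2}e_j^\top\Omega_{\vartheta_j}(t)e_j\;\partial_1\Gamma_j(t,t')\,h_{\vartheta_j}(t)\,h_{\theta_j}(t')\,dt\,dt'+O(\delta_j^2).$$

By (6.1), this has absolute value at least $c\delta_j$, again a contradiction. ∎

**Proof of Lemma 3.1**

*Untied observations.* Let $\mathcal Y=\{Y_2,\dots,Y_n\}$ and $Z=\sum_{y\in\mathcal Y}f(y\mid T_1)$, so that $EZ=N/n$. Given $\mathbf X$ and $Y_2,\dots,Y_n$, observation 1 is untied with probability $1-Z$. Conditionally on that event as well, the mean of $\rho_1$ is

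$$\frac{\sum_{y\notin\mathcal Y}\partial_tf(y\mid T_1)}{1-Z}=-\frac{\sum_{y\in\mathcal Y}\partial_tf(y\mid T_1)}{1-Z}.$$

The numerator is at most $L\min(Z,1-Z)$ in absolute value. By Jensen's inequality,

$$nE[\bar\rho_1^2\,1\{1\text{ untied}\}]\le2L^2nEZ^2. \tag{6.2}$$

Since $Z\le1$ and $|\bar\rho_1|\le L$, we get $nE\bar\rho_1^2\le3L^2N$.

Further, $Z\le e^L\sum_y\pi_y1\{y\in\mathcal Y\}$, and these indicators are negatively correlated. Also $\max_y\pi_y\le CN/n$ once $N\ge1$. Thus $EZ^2\le C(N/n)^2$, and in case (b) the bound (6.2) is $O(N/D)$.

*Large index values.* Given the responses, each $T_j$ has density at most $e^Lh$, and $E|T|$ is bounded. So the expected number of $i\in\mathcal A$ with an inadmissible type is at most $CD\cdot D^{-3}E|\mathcal A|=O(N/D)$.

*Large groups.* Condition on the responses, and suppose that $Y_1=y$ and that observation 1 has $D$ companions. Their index values and $T_1$ are independent with density $q=r_yh$. Uniformly in $y$ and $n$, this density has two bounded derivatives, is bounded below on compact sets, and is tight.

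Form a kernel estimate $\hat q$ from the companions, with a smooth compactly supported kernel and bandwidth $D^{-1/5}$. At each point, $\hat q$ and $\hat q'$ have mean squared error $O(D^{-2/5})$. Rounding all index values to cells changes them by $O(bD^{3/5})$.

Hence $\hat q'/\hat q-h'/h$, computed from the rounded values, evaluated at $bc_1$ and truncated to $[-L,L]$, is a function of $\tau_1$. It estimates $\rho_1$ with mean squared error at most $\varepsilon(D)$, where $\varepsilon(D)\to0$ as $D\to\infty$, uniformly in $y$ and $n$. A conditional mean is at least as good a predictor, so

$$E\big[\{\rho_1-E(\rho_1\mid\tau_1)\}^2\,1\{1\text{ has }D\text{ companions}\}\big]\le\varepsilon(D)N/n. \tag{6.3}$$

By Jensen's inequality, the same bound holds with the first $\rho_1$ replaced by $\bar\rho_1$.

Inequality (6.3) is also valid for any fixed $D$. At most $DK$ observations have fewer than $D$ companions, and $\psi_1$ conditions on more than $\tau_1$. Therefore

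$$E(\rho_1-\psi_1)^2\le\varepsilon(D)+4L^2DK/n .$$

Since $I-J_n/n=E\{(\rho_1-\psi_1)^2\Omega(T_1)\}$, this proves the assertion for $K=o(n)$.

*Small groups.* Let $i$ and $j$ have the same admissible type $\tau$, with fewer than $D$ companions. If they are in the same group, then $|\rho_i-\rho_j|\le Lb$. Otherwise their groups can be matched member by member, with index values differing by at most $b$.

Given $(\mathbf X,\Pi)$, an assignment of distinct response values to the groups has probability proportional to $\prod_lf(Y_l\mid T_l)$. Exchanging the values of these two groups is a bijection on assignments, and it changes the logarithm of this weight by at most $2LDb$. So the conditional laws of $Y_i$ and $Y_j$ differ by $O(Db)$ in total variation.

In both situations $|\bar\rho_i-\bar\rho_j|\le CDb$. Comparing each $\bar\rho_i$ with the average over its type, we obtain

$$\sum_{i:\tau_i=\tau}|\bar\rho_i-\varphi(\tau)|\le CDb\,\#\{i:\tau_i=\tau\}+\Big|E\Big[\sum_{i:\tau_i=\tau}\{\rho_i-\varphi(\tau)\}\,\Big|\,\mathbf X,\Pi\Big]\Big|.$$

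The inner sum has mean zero, and its variance is at most $N^{1+o(1)}$ by (3.1). Taking expectations and adding over the $N^{o(1)}$ types gives $O(D^2bN)+N^{1/2+o(1)}=o(N)$.

All the variables are bounded, so these four steps prove $nE(\bar\rho_1-\varphi_1)^2=o(N)$. Moreover, $\psi_1-\varphi_1$ is the conditional mean of $\bar\rho_1-\varphi_1$ given the group of observation 1 and its index values. It therefore obeys the same bound. The Cauchy–Schwarz inequality then gives $\bar J_n=J_n+o(N)$.

*Order of $J_n$.* Only the lower bound remains. Let

$$\bar\Gamma(t,t')=(EM)^{-1}\sum_yE\lfloor n_y/2\rfloor\,r_y(t)\,r_y(t').$$

Since $w_y/3\le E\lfloor n_y/2\rfloor\le w_y/2$, this kernel satisfies (2.1) by (A4). So every subsequence has a further subsequence along which (6.1) holds for $\bar\Gamma$.

Let $d_i$ indicate that $i$ is the first member of one of the pairs $(i,j)$ of Section 2 and that $(T_i,T_j)\in A_1\times A_2$. This is a function of $(\mathbf X,\Pi)$, so

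$$\Big|E\sum_i\bar\rho_id_i\Big|=\Big|E\sum_i\rho_id_i\Big|=EM\,\Big|\int_{A_1\times A_2}\partial_1\bar\Gamma(t,t')\,h(t)\,h(t')\,dt\,dt'\Big|\ge cN .$$

As $E\sum_id_i\le N$, the Cauchy–Schwarz inequality gives $nE[\bar\rho_1^21\{T_1\in A_1\}]\ge cN$. On $A_1$, the matrix $\Omega$ is uniformly positive definite. Hence $\bar J_n\ge cN\,\mathrm{Id}$, and the same follows for $J_n$. ∎

**Proof of Lemma 3.2**

A cell changes between $\theta$ and $\vartheta$ only if $T_i$ lies within $L|\delta|$ of a multiple of $b$. Given the responses, this has probability $O(|\delta|/b)$, because $\log h$ is Lipschitz. Therefore

$$E\,\#\{i\in\mathcal A:\tau_i'\ne\tau_i\}\le CD|\delta|b^{-1}E|\mathcal A|\le N^{1/2+o(1)},\qquad P(c_1'\ne c_1)\le N^{-1/2+o(1)}. \tag{6.4}$$

The list $z_1$ is a function of $Y_1$ and the other observations. Hence

$$\Phi_z(t):=P(z_1=z\mid T_1=t)=\sum_yf(y\mid t)\,P(z_1=z\mid Y_1=y).$$

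By (A3), $|\Phi_z'|+|\Phi_z''|\le C\Phi_z$. For an admissible type of positive probability, $\varphi(c,z)=\int h\Phi_z'/\int h\Phi_z$, with both integrals taken over cell $c$.

Since $\log h$ is Lipschitz, the mean of $T$ within a cell is its midpoint $t_c$ plus $O(b^2)$. So $P(z_1=z\mid c_1=c)=\Phi_z(t_c)\{1+O(b^2)\}$, and

$$\frac{P(z_1=z\mid c_1=c+1)}{P(z_1=z\mid c_1=c)}=1+b\,\varphi(c,z)+O(b^2). \tag{6.5}$$

By (3.1), (6.4), Chebyshev's inequality and a union bound, the following hold with probability tending to one.

- For every admissible $(c,z)$, the counts at $\vartheta$ of the types $(c,z)$ and $(c+1,z)$ are within $N^{0.6}$ of the expected counts at $\theta$.
- For $|c|\le D^6+1$, the relative frequency at $\vartheta$ of cell $c$ is within $N^{-0.4}$ of $P(c_1=c)$.

Each of these cell probabilities is at least $C^{-1}be^{-CD^3}=N^{-o(1)}$.

Call an admissible type *frequent* if its expected count is at least $N^{3/4}$. Its neighbour $(c+1,z)$ then has an expected count of the same order. For frequent types, the ratio in (1.4) therefore differs from (6.5) by $O(N^{-0.15})=o(b^2)$. Thus $|\hat\psi_i-\varphi_i|\le Cb$ whenever $\tau_i'=\tau_i$ is frequent. Truncation does not affect this bound, because $|\varphi|\le L$.

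These observations contribute $O_P(bDN)=o_P(N)$ to $\sum_i|\hat\psi_i-\varphi_i|$. The remaining admissible types contain at most $N^{3/4+o(1)}$ observations in expectation, and (6.4) covers the members of $\mathcal A$ whose type changes. For all other observations, $\hat\psi_i=\varphi_i=0$. ∎

## References

Bickel, P. J. and Klaassen, C. A. J. (1986). Empirical Bayes estimation in functional and structural models, and uniformly adaptive estimation of location. *Adv. Appl. Math.* 7, 55–69.

Cai, T., Chakraborty, A. and Kpotufe, S. (2026). The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713.

Delecroix, M., Härdle, W. and Hristache, M. (2003). Efficient estimation in conditional single-index regression. *J. Multivariate Anal.* 86, 213–226. The assumptions quoted here are those of the discussion paper version.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

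Good, I. J. (1953). The population frequencies of species and the estimation of population parameters. *Biometrika* 40, 237–264.

Greenshtein, E. and Ritov, Y. (2009). Asymptotic efficiency of simple decisions for the compound decision problem. *IMS Lecture Notes Monogr. Ser.* 57, 266–275.

Hannan, J. F. and Robbins, H. (1955). Asymptotic solutions of the compound decision problem for two completely specified distributions. *Ann. Math. Statist.* 26, 37–51.

Hsing, T. and Carroll, R. J. (1992). An asymptotic theory for sliced inverse regression. *Ann. Statist.* 20, 1040–1061.

Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.* 27, 887–906.

Klein, R. W. and Spady, R. H. (1993). An efficient semiparametric estimator for binary response models. *Econometrica* 61, 387–421.

Ma, Y. and Zhu, L. (2013). Efficient estimation in sufficient dimension reduction. *Ann. Statist.* 41, 250–268.

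Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16, 1–32.

Orlitsky, A. and Suresh, A. T. (2015). Competitive distribution estimation: why is Good–Turing good. *Adv. Neural Inf. Process. Syst.* 28.

Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory* 54, 4750–4755.

Pfanzagl, J. (1993). Incidental versus random nuisance parameters. *Ann. Statist.* 21, 1663–1691.

Robbins, H. (1956). An empirical Bayes approach to statistics. *Proc. Third Berkeley Symp. Math. Statist. Probab.* 1, 157–163.

Steele, J. M. (1986). An Efron–Stein inequality for nonsymmetric statistics. *Ann. Statist.* 14, 753–758.

Strasser, H. (1996). Asymptotic efficiency of estimates for models with incidental nuisance parameters. *Ann. Statist.* 24, 879–901.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

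Xu, J., Jia, Y., Chen, Y. and Chen, X. (2026). Finite-smoothing efficiency and inference in single-index models. arXiv:2611.22384.
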